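\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{introA}{Theorem \ref{th:main}}
\newtheorem*{introB}{Theorems \ref{th:arr} and \ref{th:betti}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Aff}{\mathbb A}
\newcommand{\G}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Real}{Real}
\DeclareMathOperator{\spn}{span}

\title{Topology of Correlated Equilibrium Chambers}
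\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The chamber of a combinatorial type is the set of games whose correlated equilibrium polytope has this type and keeps it under small changes of the payoffs. We prove a universality theorem for chambers, in retract form. Given a finite simplicial complex $K$, all but finitely many formats other than $2\times n$ have a type of maximal dimension whose chamber has $K$ as a homotopy retract. For $(2\times n)$-games, every component of such a chamber is contractible. We also show that the region of full-dimensionality, that is, the set of games with a strict correlated equilibrium of full support, is homotopy equivalent to the complement of an explicit subspace arrangement, and we compute its cohomology groups in every format.
\end{abstract}

\maketitle

\section{Introduction}

In a Nash equilibrium the players randomize independently. Aumann \cite{Aum} removed this restriction by allowing a mediator to draw a joint strategy and to tell each player their own part of it. The distributions under which nobody gains by disobeying are the \emph{correlated equilibria}. For a finite game with payoffs $X$ they form a polytope $P_X$. Brandenburg, Hollering and Portakal \cite{BHP} began the systematic study of its combinatorics. For a fixed format $d_1\times\dots\times d_m$ they set two tasks: to describe the games for which $P_X$ has maximal dimension, and to classify the regions of games on which $P_X$ has a given combinatorial type. This article is about the shape of these sets.

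Consider two people who each go to one of two caf\'es. If both wish to meet, then $P_X$ is a bipyramid over a triangle. If both wish to avoid each other, then it is again such a bipyramid. Yet along any path of payoffs from the first game to the second, the polytope must change its type. The games that robustly have this type form two contractible pieces. We ask how much more complicated such a set can become in larger games.

Little is known beyond the smallest formats. The $(2\times2)$-games were classified by Calv\'o-Armengol \cite{Cal}. In \cite{BHP} it is shown that the region of full-dimensionality is semialgebraic, that the walls between types of $(2\times n)$-games lie on hyperplanes and binomial hypersurfaces, and that generic $(2\times3)$-games have three types. The region of full-dimensionality for $(2\times2\times2)$-games was out of reach of the computations there. Recently, Draisma, Hoyer and Portakal \cite{DHP} proved that the polytope of a generic game is either a point or affinely isomorphic to a polytope of maximal dimension of a subgame. This reduces the classification of generic types to those of maximal dimension. Lehrer, Solan and Viossat \cite{LSV} showed that every polytope is a set of correlated equilibrium \emph{payoffs}. That result concerns a projection of $P_X$, and not the set of games that share a type.

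We call the interior of the set of games with a given combinatorial type its \emph{chamber}. A space $K$ is a \emph{homotopy retract} of a space $Z$ if there are maps $K\to Z\to K$ whose composition is homotopic to the identity. Our main result is a dichotomy that covers all formats.

\begin{introA}
Let $K$ be a nonempty finite simplicial complex. In all but finitely many formats other than $2\times n$, there is a combinatorial type of maximal dimension whose chamber has $K$ as a homotopy retract. In the formats $2\times n$, every connected component of the chamber of a type of maximal dimension is contractible.
\end{introA}

The first statement applies to large $(3\times n)$-games, to large square bimatrix games, and to games of many players with two strategies each. In each of these families, a chamber can have arbitrarily many components, any torsion in its homology, and any finitely presented group as a retract of its fundamental group. Chambers are open, so none of this depends on ties between payoffs. In this sense the formats $2\times n$ studied in \cite{BHP} are the only infinite family with a simple picture.

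The region that contains all these chambers behaves very differently.

\begin{introB}
In every format, the region of full-dimensionality is homotopy equivalent to the complement of an explicit arrangement of $\sum_i\binom{d_i}{2}$ linear subspaces. Its integral cohomology is free, with ranks given by a closed formula in Stirling numbers.
\end{introB}

For $(2\times2\times2)$-games we obtain a wedge of five $2$-spheres. For $(3\times n)$-games with $n\geq4$ the fundamental group is the pure braid group.

Theorem \ref{th:main} belongs to the family of results that goes back to Mn\"ev's universality theorem for point configurations \cite{Mne,Sho}. Like the theorem of Adiprasito, Padrol and Theran on Delaunay triangulations \cite{APT}, it gives a retract, and we do not prove a homotopy equivalence. It is not hard to encode a point configuration in a game. The difficulty is that the type of $P_X$ then depends on many further determinants, whose zero sets may cut the encoded topology into pieces. We overcome this with a version of Mn\"ev's construction that keeps constant the signs of \emph{any} finite list of rational polynomials, each in a bounded number of points (Theorem \ref{th:mnev}). For one particular list, the one that defines allowable sequences, universality was proved by Hoffmann and Merckx \cite{HM}. Our proof borrows an idea from cryptography. We run Mn\"ev's construction on a private circuit \cite{Ben,ISW}, in which a few wires reveal nothing about the secret input beyond the output.

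\subsection*{Overview}
Section \ref{sec:prelim} introduces chambers and shows that facets keep their labels inside them. Section \ref{sec:region} treats the region of full-dimensionality, and Section \ref{sec:2n} the chambers of $(2\times n)$-games. In Section \ref{sec:mnev}, which contains no game theory, we refine Mn\"ev's construction. We transfer it to games in Section \ref{sec:univ}.

\section{The Correlated Equilibrium Polytope and its Chambers}\label{sec:prelim}

A \emph{format} $d_1\times\dots\times d_m$ has $m\geq2$ players with $d_i\geq2$ strategies each. The order of the players is irrelevant. Let $S=\prod_i[d_i]$, $S_{-i}=\prod_{j\neq i}[d_j]$ and $D=|S|$. A \emph{game} is a tuple $X=(X^{(1)},\dots,X^{(m)})$ in $\G=(\R^S)^m$. We write $X^{(i)}_k$ and $p_{i,k}$ for the slices of $X^{(i)}$ and of $p\in\R^S$ in which player $i$ plays $k$. Both lie in $\R^{S_{-i}}$. The \emph{incentive forms} are
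\[
U^{(i)}_{kl}(p)=\langle X^{(i)}_k-X^{(i)}_l,\ p_{i,k}\rangle,\qquad i\in[m],\quad k\neq l\in[d_i].
\]
Let $A(X)$ be the matrix whose rows are these forms and the coordinates $p_s$. The \emph{correlated equilibrium cone} is $C_X=\{p\mid A(X)p\geq0\}$, and $P_X$ is its intersection with the hyperplane $\sum_sp_s=1$. For a set $H$ of rows, $A_H(X)$ is the corresponding submatrix. A row is \emph{vacuous} on $B\subseteq S$ if it vanishes on $\R^B$ for every game.

As in \cite[Section 4]{BHP}, the \emph{region of full-dimensionality} is described by strict inequalities:
\[
\DD=\{X\in\G\mid A(X)p>0\text{ for some }p\in\R^S\}.
\]
These are Myerson's elementary games \cite{Mye}. The article \cite{BHP} uses payoff differences as coordinates. This is a linear quotient of $\G$, and it does not affect any homotopy type below. The following observation is essentially due to Viossat \cite{Vio}.

\begin{lemma}\label{lem:interior}
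The region $\DD$ is the interior of the set of games with $\dim P_X=D-1$.
\end{lemma}

\begin{proof}
The set $\DD$ is open, and its games have maximal dimension. If $\dim P_X=D-1$, then every nonzero row is positive on the interior of $C_X$. So if $X\notin\DD$, then $X^{(i)}_k=X^{(i)}_l$ for some $i$ and $k\neq l$. Adding a small positive constant to $X^{(i)}_l$ forces $p_{i,k}=0$, and the dimension drops.
\end{proof}

\begin{definition}
The \emph{chamber} of a polytope $P$ is the interior of the set of games $X\in\G$ for which $P_X$ is combinatorially equivalent to $P$. It is \emph{maximal} if $\dim P=D-1$.
\end{definition}

The signs of the maximal minors of a matrix of full column rank determine all sign vectors in its image \cite{BLSWZ}, and hence the faces of the cone it defines. Therefore every game that is generic in the sense of \cite{BHP,DHP} lies in a chamber. Maximal chambers lie in $\DD$ by Lemma \ref{lem:interior}.

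The \emph{labeled type} of $X\in\DD$ records which rows define facets of $P_X$, and which sets of these rows occur as the set of facet rows vanishing at a vertex.

\begin{lemma}\label{lem:labels}
On a maximal chamber $\Sigma$, each facet is defined by exactly one row, and the labeled type is locally constant.
\end{lemma}

\begin{proof}
Let $X\in\Sigma$, and choose $p_F$ in the relative interior of each facet $F$. The rows vanishing at $p_F$ are positive multiples of one another. Call them the class of $F$. Near $p_F$ there is a point at which this class is negative and all other rows are positive. This persists for nearby games. Thus for $X'$ near $X$, every class contains a row defining a facet of $P_{X'}$, and different classes give different facets.

Suppose that the class of $F$ contains two rows. Since $U^{(i)}_{kl}$ and $U^{(i)}_{lk}$ are both positive at some positive tensor, every incentive form has coefficients of both signs. Hence the class contains no coordinate row, and $p_F>0$. Two rows of the same player in the class would satisfy $U^{(i)}_{kl'}=\lambda U^{(i)}_{kl}$, say with $0<\lambda\leq1$. This gives $(1-\lambda)U^{(i)}_{l'k}+\lambda U^{(i)}_{l'l}=0$, which is impossible on $\DD$. So the two rows are $U^{(i)}_{kl}$ and $U^{(j)}_{k'l'}$ with $i\neq j$, and both are supported on $\{s_i=k,\ s_j=k'\}$. Add to $X^{(i)}_l$ a small vector that is orthogonal to $(p_F)_{i,k}$ and has a nonzero entry with $s_j\neq k'$. The same rows vanish at $p_F$, but they now have rank two. The class then yields two facets, so the number of facets grows. This contradicts $X\in\Sigma$.

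It follows that the same rows define the facets of all games near $X$. Now let $X_t\to X$ be a sequence in $\Sigma$ with constant labeled type. Passing to a subsequence, we may assume that the vertices of $P_{X_t}$ converge. The limits lie in $P_X$, and their convex hull contains every $p\in P_X$ with $A(X)p>0$. So this hull is $P_X$. The number of vertices is constant on $\Sigma$, so the limits are the distinct vertices of $P_X$. Every incidence of a vertex with a facet survives in the limit, and the number of incidences is constant too. Hence $X$ has the labeled type of the $X_t$. As there are finitely many labeled types, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $X,X'\in\DD$ have the same labeled type. Let $p$ lie in the relative interior of a face $F$ of $C_X$, let $F'$ be the corresponding face of $C_{X'}$, and let $H$ be the set of all rows of $A(X)$ that vanish at $p$. Then $\ker A_H(X)=\spn F$ and $\ker A_H(X')\subseteq\spn F'$.
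\end{lemma}

\begin{proof}
The equality holds because all other rows are positive at $p$. The set $H$ includes the rows of all facets containing $F'$, and these rows cut out $\spn F'$.
\end{proof}

\section{The Region of Full-Dimensionality}\label{sec:region}

The region $\DD$ is a projection of a set of pairs $(X,p)$. We study it through the other projection. For $i\in[m]$ and $k<l$ in $[d_i]$, let
\[
V^{(i)}_{kl}=\{L\in\R^S\mid L_{i,k}-L_{i,l}\text{ is a constant tensor}\}.
\]
This is a linear subspace of codimension $D/d_i-1$. Let $\mathcal M\subseteq\R^S$ be the complement of the union of these subspaces.

\begin{theorem}\label{th:arr}
The region $\DD$ is homotopy equivalent to $\mathcal M$.
\end{theorem}

\begin{proof}
Suppose that an open subset of $\R^a\times\R^b$ has convex fibers over $\R^a$. A partition of unity glues constant local sections to a continuous section over the image, and the set retracts to this section along straight lines. So the projection is a homotopy equivalence onto its image.

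This applies to both projections of $\{(X,p)\mid A(X)p>0\}$, since the incentive forms are bilinear. The first image is $\DD$. The second consists of the positive tensors $p$ such that, for each $i$, no two slices $p_{i,k}$ are proportional. This fact appears in \cite{KRV}, see also \cite{AK}, and we recall the reason. If $p_{i,k}$ and $p_{i,l}$ are proportional, then $U^{(i)}_{kl}(p)$ and $U^{(i)}_{lk}(p)$ cannot both be positive. If no two slices are proportional, then $X^{(i)}_k=p_{i,k}/|p_{i,k}|$ makes all forms positive, by the Cauchy--Schwarz inequality. The entrywise logarithm maps this set of tensors homeomorphically onto $\mathcal M$.
\end{proof}

In particular, $\DD$ is never empty. It is connected unless the format is $2\times n$, since in all other formats the subspaces have codimension at least two.

\begin{example}[$\DD$ for $(2\times n)$-games and $(3\times n)$-games]
Modulo constants, the columns of a $(d_1\times n)$-matrix $L$ are $n$ points in $\R^{d_1-1}$. Avoiding the subspaces $V^{(2)}_{kl}$ means that these points are distinct. For $d_1=2$ there is no further condition, so $\DD$ has $n!$ components, all contractible. For $d_1=3$ we also remove three subspaces of codimension $n-1$. If $n\geq4$, this does not change the fundamental group, which is therefore the pure braid group on $n$ strands.
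\end{example}

\begin{example}[$\DD$ for $(2\times2\times2)$-games]
Modulo the tensors $f_1(s_1)+f_2(s_2)+f_3(s_3)$, the arrangement consists of three lines in $\R^4$. Hence $\DD$ is homotopy equivalent to a $3$-sphere with six points removed, that is, to a wedge of five $2$-spheres.
\end{example}

Let $c(d,b)$ denote the number of permutations of $[d]$ with $b$ cycles.

\begin{theorem}\label{th:betti}
The groups $H^j(\DD;\Z)$ are free, and the Poincar\'e polynomial of $\DD$ is
\[
\sum_b\Big(\prod_ic(d_i,b_i)\Big)z^{D-\prod_ib_i-2\sum_i(d_i-b_i)}
+(m-1)\Big(\prod_i(d_i-1)!\Big)z^{D-2\sum_i(d_i-1)},
\]
where $b$ ranges over the elements of $\prod_i[d_i]$ with at least two entries larger than $1$.
\end{theorem}

\begin{proof}
Order the intersections of the subspaces by reverse inclusion, with $\hat0=\R^S$. The formula of Goresky and MacPherson \cite[Part III]{GM} states that
\[
\tilde H^j(\mathcal M;\Z)\cong\bigoplus_{V>\hat0}\tilde H_{\operatorname{codim}V-2-j}\big((\hat0,V);\Z\big).
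\]
Here an open interval stands for its order complex, and the empty complex is a sphere of dimension $-1$.

Let $\pi=(\pi_1,\dots,\pi_m)$, where $\pi_i$ is a partition of $[d_i]$ into $b_i$ blocks. Let $V_\pi$ be the intersection of all $V^{(i)}_{kl}$ with $k,l$ in a common block of $\pi_i$. Every intersection has this form. A tensor lies in $V_\pi$ if and only if it is the sum of an additive tensor $\sum_if_i(s_i)$ and a tensor that is constant on products of blocks. Thus $\dim V_\pi=\prod_ib_i+\sum_i(d_i-b_i)$.

If at most one $b_i$ exceeds $1$, then $V_\pi$ is the space $V_{\rm add}$ of additive tensors. Otherwise, the indicator functions of products of blocks show that $V_\pi\subseteq V^{(i)}_{kl}$ only if $k$ and $l$ share a block. So the intersection lattice consists of the tuples $\pi$ with at least two $b_i>1$, ordered by refinement, and the top element $V_{\rm add}$.

For such a tuple, $[\hat0,\pi]$ is a geometric lattice of rank $e=\sum_i(d_i-b_i)$. Hence $(\hat0,\pi)$ is homotopy equivalent to a wedge of $|\mu(\hat0,\pi)|$ spheres of dimension $e-2$ \cite{Bjo}. The number $|\mu(\hat0,\pi)|$ is the product of $(|B|-1)!$ over all blocks $B$, and its sum over the tuples with given $b$ is $\prod_ic(d_i,b_i)$. This gives the first sum, in which $b=(d_1,\dots,d_m)$ contributes the term $1$ missing from reduced cohomology.

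It remains to treat $V_{\rm add}$. The product of the partition lattices $\Pi_{d_i}$, with its bottom element removed, is homeomorphic to the join of the posets $\Pi_{d_i}\setminus\{\hat0\}$, compatibly with restriction to products of lower ideals \cite[Proposition 1.9]{Qui}. Each $\Pi_{d_i}\setminus\{\hat0\}$ is a cone over the proper part $\bar\Pi_{d_i}$. So this join equals $\bar\Pi_{d_1}*\dots*\bar\Pi_{d_m}*\sigma$, where $\sigma$ is the simplex on the $m$ cone points. The interval $(\hat0,V_{\rm add})$ is obtained by replacing $\sigma$ with its $(m-3)$-skeleton. Up to homotopy, this skeleton is a wedge of $m-1$ spheres of dimension $m-3$, and $\bar\Pi_d$ is a wedge of $(d-1)!$ spheres of dimension $d-3$. The interval is thus a wedge of $(m-1)\prod_i(d_i-1)!$ spheres of dimension $\sum_i(d_i-1)-3$. Since $V_{\rm add}$ has codimension $D-1-\sum_i(d_i-1)$, this gives the last term.
\end{proof}

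The formula returns $n!$ for $(2\times n)$-games and $1+5z^2$ for $(2\times2\times2)$-games, as in the examples. For $(3\times3)$-games it gives $1+19z$.

\section{Chambers of $(2\times n)$-Games}\label{sec:2n}

For $(2\times n)$-games the polytope has a planar Gale diagram, and this makes the chambers simple.

\begin{proposition}\label{prop:2n}
Every connected component of a maximal chamber of $(2\times n)$-games is contractible.
\end{proposition}

\begin{proof}
Let $X\in\DD$. Every column is the unique best reply to some belief $(t,1-t)$ with $0<t<1$. Number the columns so that column $j$ is a best reply exactly for $t\in[t_{j-1},t_j]$, where $0=t_0<\dots<t_n=1$. Put $y_j=X^{(1)}(1,j)-X^{(1)}(2,j)$ for $j\in[n]$, and let $y_0=1$, $y_{n+1}=-1$ and $\omega_j=(t_j,t_j-1)$.

Write column $j$ of $p$ in the basis $(t_{j-1},1-t_{j-1})$, $(t_j,1-t_j)$, and add slack variables for the two forms of player 1. This identifies $C_X$ with the cone of nonnegative linear relations among the $2n+2$ vectors
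\begin{equation}\label{eq:gale}
y_j\omega_j,\quad y_{j+1}\omega_j\qquad(0\leq j\leq n).
\end{equation}
Since $X\in\DD$, there is a strictly positive relation. If some $y_j$ is zero, then the cone is a product with a ray, and $P_X$ is a pyramid.

Suppose that no $y_j$ is zero. The sequence $y_0,\dots,y_{n+1}$ changes sign an odd number of times. With a single change, the vectors \eqref{eq:gale} would span the plane and lie in a closed half-plane, which excludes a strictly positive relation. So there are at least three changes, and they give opposite pairs on three different lines. Any $2n+1$ of the vectors therefore span the plane positively, and the $2n+2$ coordinates define distinct facets. No relation has a single nonzero coefficient, so no vertex lies on all facets but one. Hence $P_X$ is not a pyramid.

A nonempty chamber is open, so it contains a game in which no $y_j$ vanishes. By the above, this then holds for all of its games. The order of the columns and the signs of the $y_j$ are thus constant on each component. Conversely, let $Z$ be the open set of all games with this order of best replies and these signs. The oriented matroid of \eqref{eq:gale} is constant on $Z$, so $Z$ lies in the chamber. The set $Z$ is convex in the following coordinates: the matrix $X^{(1)}$, the first column of $X^{(2)}$, the numbers $t_1,\dots,t_{n-1}$, and the jumps in slope of the best payoff of player 2 at these points. So $Z$ is the component, and it is contractible.
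\end{proof}

\section{A Refinement of Mn\"ev's Construction}\label{sec:mnev}

Let $\Aff\subseteq\R^3$ be the plane of vectors with coordinate sum $1$, and let $\Omega=\Aff\cap(\frac14,\frac12)^3$. We write $[abc]$ for the determinant of three vectors. The \emph{order type} $\chi$ of $q$ points of $\Aff$ in general position is the list of signs of these determinants. Let $\Real(\chi)\subseteq(\R^3)^q$ be the set of all vector configurations with the same signs.

\begin{theorem}\label{th:mnev}
For every nonempty finite simplicial complex $K$ and every $r\geq3$ there is a number $q\geq3$ with the following property. Let $\mathcal F$ be a finite set of nonzero polynomial functions on $\Aff^q$ with rational coefficients, each depending on at most $r$ of the $q$ points. Then there is a continuous map $v\colon K\to\Omega^q$ such that
\begin{enumerate}
\item every $f\in\mathcal F$ has a constant nonzero sign on $v(K)$;
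\item all configurations in $v(K)$ are in general position and have the same order type $\chi$, and there is a continuous map $\rho\colon\Real(\chi)\to K$ with $\rho\circ v\simeq\mathrm{id}_K$.
\end{enumerate}
\end{theorem}

It matters that $q$ is chosen before $\mathcal F$.

A statement holds \emph{for $1\gg\varepsilon_1\gg\dots\gg\varepsilon_e$} if it holds whenever $\varepsilon_1>0$ is small enough, $\varepsilon_2>0$ is small enough in terms of $\varepsilon_1$, and so on. The \emph{leading coefficient} of a nonzero polynomial in these parameters is found by taking the coefficient of the lowest power of $\varepsilon_e$, then within it the coefficient of the lowest power of $\varepsilon_{e-1}$, and so on. Suppose that the coefficients are continuous functions on a compact space and that the leading coefficient has no zero. By induction on $e$, the polynomial then has the sign of its leading coefficient on the whole space, for $1\gg\varepsilon_1\gg\dots\gg\varepsilon_e$.

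We first describe $K$ by a single inequality.

\begin{construction}[A quartic]
After a barycentric subdivision, $K$ is a flag complex on a vertex set $[\nu]$. Inside the probability simplex it is then the zero set of $\sum\kappa_i\kappa_j$, where the sum runs over the non-edges $\{i,j\}$. It is a retract of a neighborhood, which contains $\{M\sum\kappa_i\kappa_j<1\}$ for some integer $M$. For $t\in\R^\nu$ put
\[
F(t)=|t|^4-M\sum t_i^2t_j^2,
\]
again summing over the non-edges. Composing $t\mapsto(t_i^2/|t|^2)_i$ with the retraction gives a continuous map $\rho_0\colon\{F>0\}\to K$. For $\kappa\in K$ and $\delta>0$, with entrywise square roots,
\begin{equation}\label{eq:quartic}
F(\delta\sqrt\kappa)=\delta^4,\qquad\rho_0(\delta\sqrt\kappa)=\kappa.
\end{equation}
\end{construction}

A \emph{circuit} starts from input variables $x$ and the constants $0,1$, and repeatedly adds, subtracts or multiplies two earlier results. All these polynomials are its \emph{wires}. The next lemma evaluates $F$ by the secure summation method of \cite{Ben}. Its conclusion is an algebraic form of the probing security of \cite{ISW}.

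\begin{lemma}\label{lem:private}
For every $r'\geq1$ there are a circuit with inputs $x$, a linear surjection $x\mapsto t(x)\in\R^\nu$, and a real input $x^\circ$ with $t(x^\circ)=0$, with the following properties. The last wire is $y=F(t(x))$. For every set $\Lambda$ of at most $r'$ wires, every nonzero element of the subring $\Q[\Lambda]\subseteq\Q[x]$ has the form $y^eu$, where $e\geq0$, $u\in\Q[x]$ and $u(x^\circ)\neq0$.
\end{lemma}

\begin{proof}
Let $R=4r'+1$. Take inputs $x_{ia}$ for $i\in[\nu]$ and $a\in[R]$, called \emph{shares}, and put $t_i(x)=\sum_ax_{ia}$. The circuit never computes $t_i$. Expand $F(t(x))=\mu_1+\dots+\mu_L$, where each $\mu_l$ is a product of four shares with a sign, and repetitions are allowed. Take further inputs $z_{lb}$ for $l\in[L]$ and $b\in[R-1]$. The circuit has three stages.
\begin{itemize}
\item For each $l$ it computes $\mu_l$ and $z_{lR}=\mu_l-z_{l1}-\dots-z_{l,R-1}$. These wires and the inputs $z_{lb}$ form \emph{row} $l$.
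\item For each $b\in[R]$ it computes $c_b=\sum_lz_{lb}$. The new wires form \emph{column} $b$.
\item It computes $y=c_1+\dots+c_R$.
\end{itemize}
Let $W=\{t=0\}$. Choose $x^\circ\in W$ so that every rational polynomial vanishing at $x^\circ$ vanishes on $W$. This is possible because there are only countably many such polynomials.

Given $\Lambda$, choose a column $b_0$ that contains no wire of $\Lambda$. Let $I$ be the set of shares that lie in $\Lambda$, or that occur in $\mu_l$ for a row $l$ meeting $\Lambda$. Then $|I|\leq4r'<R$. Let $w$ be the list of the shares in $I$ and of all $z_{lb}$ with $b\neq b_0$. The identities
\[
z_{lb_0}=\mu_l-\sum_{b\neq b_0}z_{lb},\qquad c_{b_0}=y-\sum_{b\neq b_0}c_b
\]
show that every wire in $\Lambda$ is a polynomial in $w$ and $y$.

The list $w$ takes arbitrary values on $W$. Indeed, each $t_i$ has a share outside $I$, and once the shares are fixed, any $R-1$ of $z_{l1},\dots,z_{lR}$ can be prescribed. Write a nonzero element of $\Q[\Lambda]$ as $y^e(u_0(w)+yu_1(w)+\cdots)$, where $u_0$ is a nonzero polynomial. Then $u_0(w)$ does not vanish on $W$, so it does not vanish at $x^\circ$. Since $y(x^\circ)=0$, the claim follows.
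\end{proof}

We now turn the circuit into points. The von Staudt constructions and the replacement of a point by four points around it are standard parts of Mn\"ev's method \cite{Mne,Sho}.

\begin{proof}[Proof of Theorem \ref{th:mnev}]
Take the circuit of Lemma \ref{lem:private} with $r'=10r$.

\emph{Step 1: exact points.} In the projective closure of $\R^2$, let $O=(0,0)$ and $E=(1,1)$, and let $I$ and $J$ be the horizontal and vertical points at infinity. The \emph{free points} are these four and a point $(x_h,0)$ for each input $x_h$. Every further point is \emph{constructed} as the intersection $ab\cap cd$ of two lines through earlier points.

First construct $Z=OE\cap IJ$. Using vertical and horizontal lines and the diagonal $OE$, we obtain $(u,w)$ from points $(u,\cdot)$ and $(\cdot,w)$, and we obtain $(u,u)$ from $(u,\cdot)$ or $(\cdot,u)$. The line through $O$ and $(1,u)$ meets the vertical line through $(w,w)$ in $(w,uw)$. The line through $Z$ and $(0,u)$ meets the vertical and horizontal lines through $(w,w)$ in $(w,u+w)$ and $(w-u,w)$. Following the circuit, we end with the point $Y=(y,y)$. For all real inputs, each step intersects two distinct lines, each spanned by two distinct points. Only the first coordinate of an input point is used, and every point depends on at most two wires.

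Apply a rational projective transformation that moves all these points, for $x=x^\circ$, into $\Omega$. The coordinates of each point become quotients of rational polynomials in two wires, with denominators that are nonzero at $x^\circ$.

\emph{Step 2: clusters.} A free point forms a cluster by itself. Replace each constructed point $p=ab\cap cd$ by the cluster of the four points
\[
p+\varepsilon_p\big(\pm(b-a)\pm(d-c)\big),
\]
where $a,b,c,d$ are the exact points. Order the parameters so that $\varepsilon_p\gg\varepsilon_{p'}$ if $p$ is constructed after $p'$. Then shift every point of every cluster by $\varepsilon'(e_1-e_3)+\varepsilon''(e_2-e_3)$, with two new parameters for each point. These come last in the order. Let $q$ be the number of resulting points. It depends only on $K$ and $r$, and each point depends on at most ten wires.

Add all determinants of three points to $\mathcal F$. Substituting our points into $f\in\mathcal F$ gives a polynomial in the parameters, which is nonzero because of the final shifts. Its leading coefficient is a quotient of polynomials in at most $10r$ wires. By Lemma \ref{lem:private} it equals $y^eu$, where $u$ is a rational function that is defined and nonzero at $x^\circ$.

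Let $\sigma$ be a linear right inverse of $t$, and put $x(\kappa)=x^\circ+\delta\sigma(\sqrt\kappa)$. By \eqref{eq:quartic} we have $y(x(\kappa))=\delta^4$. Fix $\delta>0$ so small that the exact points stay in $\Omega$, and that each of the finitely many functions $u$ has the sign of $u(x^\circ)$ on $x(K)$. Then choose the parameters small, in the given order. This defines $v\colon K\to\Omega^q$. It satisfies (1), and it has a constant order type $\chi$ in general position.

We may choose the parameters so that $\chi$ has two more properties.
\begin{enumerate}
\item[(i)] Let $p=ab\cap cd$, and take $a',b',c',d',p'$ from the respective clusters. The signs of $[a'b'p']$ and $[c'd'p']$ depend only on $p'$, and all four pairs of signs occur.
\item[(ii)] If a determinant of three exact points has no zero on $x(K)$, then it keeps its sign when the points are replaced by any members of their clusters.
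\end{enumerate}
For (i), note that the four points lie in the four sectors formed by the lines $ab$ and $cd$, and that the clusters of $a,b,c,d$ and the final shifts are arbitrarily small in terms of $\varepsilon_p$.

\emph{Step 3: the retraction.} Let $g\in\Real(\chi)$. The convex hull of the vectors of $g$ avoids the origin, since this is a property of $\chi$. We choose inductively a vector $\bar p$ in the convex hull of each cluster. For a free point there is only one choice. For $p=ab\cap cd$, property (i) and multilinearity show that the linear map $w\mapsto([\bar a\bar bw],[\bar c\bar dw])$ sends the cluster of $p$ to the four open quadrants. So this map has rank two, and some convex combination $\bar p$ of the cluster spans its kernel. Projectively, $\bar p$ is the intersection of the lines $\bar a\bar b$ and $\bar c\bar d$.

In the projective frame $\bar O,\bar E,\bar I,\bar J$, the first coordinate of a point $w$ is
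\[
\xi(w)=\frac{[\bar O\bar Jw]\,[\bar I\bar J\bar E]}{[\bar I\bar Jw]\,[\bar O\bar J\bar E]}.
\]
Let $\bar x(g)$ be the list of values of $\xi$ at the input points. It is continuous on $\Real(\chi)$. The vectors $\bar p$ carry out Step 1 exactly for the input $\bar x(g)$, so $\xi(\bar Y)=F(t(\bar x(g)))$. By (ii) and linearity, each of the four determinants in $\xi(\bar Y)$ has the same sign as for the exact points at $x(\kappa)$, where the quotient is $\delta^4$. Hence $F(t(\bar x(g)))>0$, and we can define $\rho(g)=\rho_0(t(\bar x(g)))$.

If the final shifts are small, then the segment from $\bar x(v(\kappa))$ to $x(\kappa)$ lies in $\{y>0\}$ for every $\kappa$. By \eqref{eq:quartic}, these segments give a homotopy from $\rho\circ v$ to the identity.
\end{proof}

\section{Universality of Chambers}\label{sec:univ}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $K$ be a nonempty finite simplicial complex. In all but finitely many formats other than $2\times n$, there is a maximal chamber that has $K$ as a homotopy retract. In the formats $2\times n$, all components of maximal chambers are contractible.
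\end{theorem}

For the rest of the section we fix $K$, and we let $q$ be given by Theorem \ref{th:mnev} for $r=100$. We first isolate what is needed from an encoding of $q$ points in a game.

Consider a family of games $X^\circ(v,\theta)$ whose payoffs are rational polynomials in $v\in\Aff^q$ and in a list of parameters $\theta$. Put $X=X^\circ(v,\theta)+\varepsilon$, where $\varepsilon$ has one new parameter for each payoff. The parameters are ordered as $1\gg\theta\gg\varepsilon$, with any fixed order inside each list.

\begin{definition}
A \emph{model} consists of such a family, a submatrix $A'$ of $A$ obtained by deleting some incentive forms, and polynomial maps $g_1,\dots,g_q\colon\G\to\R^3$, subject to four conditions. The first is algebraic.
\begin{enumerate}
\item[(M1)] For each maximal minor of $A'$ that is not identically zero on $\G$, the leading coefficient of its value at $X$ is a product of rational polynomials, each depending on at most $100$ of the points $v_a$.
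\end{enumerate}
The others are required for $1\gg\theta\gg\varepsilon$, uniformly for $v$ in any compact set of configurations in $\Omega^q$ in general position.
\begin{enumerate}
\item[(M2)] We have $X\in\DD$, and the rows of $A'$ define the cone of every game near $X$.
\item[(M3)] Each $g_a(X^\circ)$ is a positive multiple of $v_a$.
\item[(M4)] If $X'\in\DD$ has the labeled type of $X$, then any three of $g_1(X'),\dots,g_q(X')$ are linearly independent.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:model}
If a format has a model, then $K$ is a homotopy retract of one of its maximal chambers.
\end{proposition}

\begin{proof}
Apply Theorem \ref{th:mnev} to the set $\mathcal F$ of all factors in (M1), and obtain $v$, $\chi$ and $\rho$. Fix $1\gg\theta\gg\varepsilon$ and put $\varphi(\kappa)=X^\circ(v(\kappa),\theta)+\varepsilon$. Each maximal minor of $A'$ is identically zero or has a constant nonzero sign on $\varphi(K)$, and hence on a neighborhood of $\varphi(K)$. By (M2), the set $\varphi(K)$ lies in a single maximal chamber $\Sigma$. The unique row defining a facet belongs to $A'$, so all games in $\varphi(K)$ also have the same labeled type.

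Let $g=(g_1,\dots,g_q)$. By (M3), and since $\varepsilon$ is small, the map $g\circ\varphi$ takes values in $\Real(\chi)$. It is homotopic to $v$ there, by shrinking $\varepsilon$ linearly to zero and then rescaling the vectors.

Let $\Sigma'$ be the set of games $X'\in\Sigma$ that have the labeled type of $\varphi(K)$ and satisfy $g(X')\in\Real(\chi)$. By Lemma \ref{lem:labels} and (M4), it is open and closed in $\Sigma$. Define $\psi\colon\Sigma\to K$ to be $\rho\circ g$ on $\Sigma'$ and constant elsewhere. Then $\psi\circ\varphi\simeq\rho\circ v\simeq\mathrm{id}_K$.
\end{proof}

To obtain games in $\DD$ we use a common frame. The strategies of the last player are called \emph{columns}.

\begin{construction}[Sites]\label{con:sites}
Choose distinct probability vectors $z_1,\dots,z_{d_m}\in\R^{S_{-m}}$, the \emph{sites}, and let $X^{(m)}_j=2z_j-|z_j|^2\one$. Against a probability vector $u$, column $j$ earns $|u|^2-|u-z_j|^2$. So the best replies to $u$ are the columns with the nearest sites. We require that
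\[
z_1(s)\propto\prod_{i<m}(d_i+1-s_i),\qquad z_2(s)\propto\prod_{i<m}s_i,
\]
and for $i<m$ we set $X^{(i)}(s,1)=-s_i^2$ and $X^{(i)}(s,2)=-(d_i+1-s_i)^2$. Unless we specify otherwise, the remaining sites are rational points close to $z_1$, and the remaining payoffs of player $i<m$ are $-s_i^2$.

Let $T\subseteq S_{-m}$, let $u$ be a probability vector with support $T$, and let $\eta>0$ be small. A \emph{star} at $u$ is a set of $|T|$ columns with the sites $u+\eta(e_t-\one_T/|T|)$ for $t\in T$. Up to scaling, $u$ is the only vector in $\R^T$ against which all these columns earn the same.
\end{construction}

\begin{lemma}\label{lem:sites}
A game as in Construction \ref{con:sites} lies in $\DD$, whatever the payoffs of the players $i<m$ in the columns $j\geq3$ are.
\end{lemma}

\begin{proof}
Let $p$ have the slices $z_1,z_2,\lambda z_3,\dots,\lambda z_{d_m}$. For $\lambda>0$ all forms of player $m$ are positive at $p$. For $\lambda=0$, a player $i<m$ who is told $k$ assigns probability $k/(d_i+1)$ to column $2$, and $k$ is the unique best reply to this belief. So all incentive forms are positive for small $\lambda>0$. Now add a small positive tensor to $p$.
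\end{proof}

\subsection{Two players, one with few strategies}
Here the points $v_a$ become mixed strategies in Nash equilibria. Three of these equilibria span a triangular face of the polytope, and this prevents the three strategies from being collinear.

\begin{proposition}\label{prop:A}
The format $d_1\times d_2$ has a model if $3\leq d_1\leq5$ and $d_2\geq3q+2$.
\end{proposition}

\begin{proof}
Let $T=[3]$ and $\theta=\eta$. In Construction \ref{con:sites}, place a star at each $v_a$, with columns $(a,k)$ for $k\in[3]$. In column $(a,k)$, give player 1 the payoff vector $e_k$. Let $A'=A$. Then (M2) follows from Lemma \ref{lem:sites}.

For (M1), call the $d_1$ coordinates of a column a block. Apart from the at most $20$ forms of player 1, each row of $A$ is supported on one block. It involves the payoffs of that column and of at most one other. A nonzero maximal minor has at most $d_1$ such rows in each block. A block with exactly $d_1$ rows splits off as a factor, which involves at most six columns. At most $20$ blocks remain, with at most four rows each, so the last factor involves at most $100$ columns. Each column depends on at most one point, and leading coefficients are multiplicative. This proves (M1).

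For an arbitrary game, let $\alpha_{ak}\in\R^3/\R\one$ and $\beta_{ak}\in\R^3$ be given by the first three payoffs of players 1 and 2 in column $(a,k)$. Let $L_a\subseteq\R^3$ be the orthogonal complement of $\beta_{a1}-\beta_{a2}$ and $\beta_{a1}-\beta_{a3}$, and let $g_a$ be the cross product of these two vectors. At $X^\circ$ we have $L_a=\R v_a$, and the coordinate sum of $g_a$ is $4\eta^2\det(\one,e_1-e_2,e_1-e_3)=12\eta^2$. This proves (M3).

At $X$, the line $L_a$ contains a probability vector $u_a$ close to $v_a$. Its best replies are exactly the columns of the star at $v_a$. There is a unique probability vector $\sigma_a$ with $\sum_k\sigma_{ak}\alpha_{ak}=0$, and it is close to $(\frac13,\frac13,\frac13)$. The best replies of player 1 to $\sigma_a$ are exactly $1,2,3$. So $p^a=u_a\otimes\sigma_a$ is a Nash equilibrium.

Fix distinct $a,b,c$, and let $H$ be the set of rows vanishing at $p^a+p^b+p^c$. For any game, $\ker A_H$ consists of the tensors that are supported on $[3]$ times the nine columns of the three stars, and whose columns $p_{ek}\in\R^3$ satisfy
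\begin{equation}\label{eq:triangle}
p_{ek}\in L_e,\qquad\sum_{e\in\{a,b,c\}}\ \sum_{k\in[3]}p_{ek}\otimes\alpha_{ek}=0.
\end{equation}
At $X$ the vectors $u_a,u_b,u_c$ are independent, so this space is spanned by $p^a,p^b,p^c$. By Lemma \ref{lem:kernel}, it has dimension at most three at every $X'$ with the same labeled type.

Suppose that $g_a,g_b,g_c$ are dependent at such an $X'$. Then some plane $E\subseteq\R^3$ contains a nonzero vector $w_e\in L_e$ for each $e\in\{a,b,c\}$. This holds also if some $g_e$ is zero, because then $\dim L_e\geq2$. The tensors with $p_{ek}\in\R w_e$ form a space of dimension nine. On it, the sum in \eqref{eq:triangle} takes values in $E\otimes(\R^3/\R\one)$, which has dimension four. So $\dim\ker A_H(X')\geq5$. This contradiction proves (M4).
\end{proof}

\subsection{The remaining formats}
The count used above for (M1) fails when several players are large or when there are many players. We therefore confine the points to a bounded number of rows.

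A \emph{line in direction $i$} is a set of profiles in which only $s_i$ varies. Player $i$ is \emph{concave} if $X^{(i)}$ is a strictly concave function of $s_i$ on each such line. This is an open condition. For a concave player and $p\geq0$ with $p_{i,k}\neq0$, the function $l\mapsto\langle X^{(i)}_l,p_{i,k}\rangle$ is strictly concave. This has two consequences.
\begin{enumerate}
\item[(C1)] The forms $U^{(i)}_{kl}$ with $|k-l|\geq2$ can be deleted without changing the cone.
\item[(C2)] If $p\geq0$, $p_{i,k}\neq0$, and one of the forms $U^{(i)}_{k,k\pm1}$ vanishes at $p$, then all other forms $U^{(i)}_{kl}$ with this $k$ are positive at $p$.
\end{enumerate}

We use $N=q+2\binom q3$ \emph{labels} $\alpha$. These are the elements $a\in[q]$, with $h_a=v_a$, and two \emph{witnesses} $w$ for each triple $\{a,b,c\}\subseteq[q]$, both with $h_w=-(v_a+v_b+v_c)$. The list $\theta$ consists of one parameter $\tau_\alpha$ for each label.

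\begin{proposition}\label{prop:B}
A format has a model in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2$, $d_1\geq6$ and $d_2\geq3N+2$;
\item[(b)] $m\geq3$ and $d_m\geq3N+2$;
\item[(c)] all $d_i$ are at most $3N+1$, and $m$ is large enough in terms of $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we construct disjoint sets $B_\alpha\subseteq S$, positive rational vectors $u_\alpha\in\R^{B_\alpha}$, sets $H_\alpha$ of $|B_\alpha|-1$ rows, and a triple $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ of incentive forms, such that
\begin{equation}\label{eq:phi}
\Phi(u_\alpha)=\tau_\alpha h_\alpha\quad\text{at }X^\circ.
\end{equation}
The players to whom the forms $\Phi_c$ belong are called \emph{active}. They will be concave for small $\theta$.

In cases (a) and (b) we use Construction \ref{con:sites}. For a set $T$ given below, choose distinct rational probability vectors $u_\alpha$ with support $T$, and place a star at each. Here $\eta$ is a fixed rational number, so small that the best replies to $u_\alpha$ are exactly the columns of its star. Pick a column $j_\alpha$ in this star, put $B_\alpha=T\times\{j_\alpha\}$, and regard $u_\alpha$ as an element of $\R^{B_\alpha}$. Let $H_\alpha$ consist of the forms $U^{(m)}_{j_\alpha j}$ for the other columns $j$ of the star.

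\emph{Case (a).} Let $T=\{1,3,5\}$ and $\Phi=(U^{(1)}_{12},U^{(1)}_{34},U^{(1)}_{56})$. Choose the $u_\alpha$ so that $u_a(1)>2u_a(3)>4u_a(5)$ for $a\in[q]$, and $u_w(5)>2u_w(3)>4u_w(1)$ for witnesses. Put $X^{(1)}(6,j_\alpha)=0$, and prescribe the differences $y_k=X^{(1)}(k,j_\alpha)-X^{(1)}(k+1,j_\alpha)$ by
\[
y_{2c-1}=\frac{\tau_\alpha h_{\alpha c}}{u_\alpha(2c-1)}\ \ (c\in[3]),\qquad
y_2=\frac{y_1+y_3}2,\qquad y_4=\frac{y_3+y_5}2,\qquad y_k=k\ \ (k\geq6).
\]
Since $v\in\Omega^q$, the entries of $h_\alpha$ have a common sign and differ by factors less than two. Hence $y_1<y_3<y_5$, and player 1 is concave.

\emph{Case (b).} Let $T=\{(1,\dots,1),(2,\dots,2)\}$ and $\Phi=(U^{(1)}_{12},U^{(1)}_{21},U^{(2)}_{12})$. For $t\in B_\alpha$ and $i<m$, define $X^{(i)}$ on the line through $t$ in direction $i$ by
\begin{equation}\label{eq:lines}
X^{(i)}(s)=\begin{cases}
-(s_i-1)(s_i-2)+\one_{s_i=t_i}\,\tau_\alpha h_{\alpha c}/u_\alpha(t)&\text{if }\Phi_c=U^{(i)}_{t_il}\text{ for some }c,l,\\
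-(s_i-t_i)^2&\text{otherwise.}
\end{cases}
\end{equation}
These lines are distinct because $m\geq3$. Players 1 and 2 are concave. In cases (a) and (b), Lemma \ref{lem:sites} gives $X^\circ\in\DD$.

\emph{Case (c).} Divide the players into the group $\{1,2,3,4\}$ and groups of two or three. Only finitely many formats of groups can occur. For each of them fix a rational game from Construction \ref{con:sites}, and a probability tensor at which all its rows are positive. Let the groups play these games independently, and let $p^*$ be the product of the tensors. Players 1, 2 and 3 are concave. At $p^*$ all incentive forms exceed a positive constant independent of $m$, while $\max_sp^*_s\to0$ as $m\to\infty$.

Choose distinct profiles $t_\alpha\in\{1,2\}^m$ that begin with $(1,1,1)$ and contain an even number of entries $2$. No two of them lie on a common line. Let $B_\alpha=\{t_\alpha\}$, $u_\alpha=1$, $H_\alpha=\emptyset$ and $\Phi=(U^{(1)}_{12},U^{(2)}_{12},U^{(3)}_{12})$. Redefine the payoffs on the lines through the $t_\alpha$ by \eqref{eq:lines}, now for all players $i$. For each player this changes at most $N(3N+1)$ payoffs, by amounts bounded independently of $m$. So $A(X^\circ)p^*>0$ for large $m$.

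\emph{Verification.} In all three cases \eqref{eq:phi} holds. Obtain $A'$ by deleting the forms $U^{(i)}_{kl}$ with $|k-l|\geq2$ of the active players. Then (M2) follows from (C1).

The variables $v$ and $\theta$ occur in at most ten rows of $A'(X)$. They occur only through the products $\tau_\alpha h_{\alpha c}$, and the entries are affine in these products. A maximal minor thus has degree at most ten in them. The coefficient of a monomial in $\theta$ and $\varepsilon$ involves $h_\alpha$ only if $\tau_\alpha$ divides the monomial. So it involves at most ten labels, and at most $30$ points. This proves (M1).

For any game, let $\ell_\alpha\in\R^{B_\alpha}$ be the vector of signed maximal minors of the rows $H_\alpha$ restricted to $B_\alpha$, with $\ell_\alpha=1$ in case (c). These rows vanish at $\ell_\alpha$. Scale $\ell_\alpha$ by a constant so that $\ell_\alpha(X^\circ)=u_\alpha$, and put $g_\alpha=\Phi(\ell_\alpha)$. Then \eqref{eq:phi} gives (M3).

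For (M4), let $w$ be a witness of $\{a,b,c\}$. At $X$ the vectors $g_\alpha/\tau_\alpha$ are close to the $h_\alpha$. So $g_a,g_b,g_c,g_w$ satisfy a linear relation $\sum\lambda_\alpha g_\alpha=0$ with positive coefficients, and it is unique up to scaling. Put $p^w=\sum\lambda_\alpha\ell_\alpha(X)$. Its support is $B=B_a\cup B_b\cup B_c\cup B_w$. Let $H^w$ consist of the forms $\Phi_1,\Phi_2,\Phi_3$, the rows in $H_a,H_b,H_c,H_w$, and the rows that are vacuous on $B$. All of these vanish at $p^w$.

Every other row is positive at $p^w$. For player $m$ in cases (a) and (b), this follows from the choice of $\eta$. For any other player $i$ and any $k$ with $p^w_{i,k}\neq0$, there are two possibilities. Either $\Phi$ contains a form $U^{(i)}_{k,k\pm1}$, and (C2) applies. Or, by \eqref{eq:lines}, the strategy $k$ is the unique best reply at each profile $s\in B$ with $s_i=k$. Hence $p^w\in C_X$. The rows in $H_\alpha$ are vacuous on the other sets $B_{\alpha'}$, so $\ker A_{H^w}(X)=\R p^w$, and $p^w$ spans an extremal ray.

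The two witnesses $w,w'$ of $\{a,b,c\}$ give distinct rays, as the supports differ. By Lemma \ref{lem:kernel}, every $X'\in\DD$ with the labeled type of $X$ satisfies
\begin{equation}\label{eq:rays}
\ker A_{H^w}(X')\cap\ker A_{H^{w'}}(X')=0.
\end{equation}
Suppose that $g_a,g_b,g_c$ are dependent at $X'$. Let $L$ be the space of tensors supported on $B_a\cup B_b\cup B_c$ at which the rows in $H_a,H_b,H_c$ vanish. If $\ell_a,\ell_b,\ell_c$ are all nonzero, then the dependence gives a nonzero element of $L\cap\ker\Phi$. If one of them is zero, then $\dim L\geq4$, and again $L\cap\ker\Phi\neq0$. But $L\cap\ker\Phi$ lies in both kernels in \eqref{eq:rays}. This contradiction proves (M4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The statement on $(2\times n)$-games is Proposition \ref{prop:2n}. Take any other format, and order the players so that $d_m$ is largest. If $d_m\geq3N+2$, then Proposition \ref{prop:A} or one of the cases (a) and (b) of Proposition \ref{prop:B} provides a model. Case (c) covers all but finitely many of the remaining formats. The theorem now follows from Proposition \ref{prop:model}.
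\end{proof}

In Proposition \ref{prop:A} we have $A'=A$. So for $(3\times n)$-games the set $\varphi(K)$ lies in a single open oriented matroid stratum of \cite{BHP}, and $K$ is a homotopy retract of this stratum as well. Taking two points for $K$, we obtain for all large $n$ two generic $(3\times n)$-games that have the same oriented matroid but cannot be joined inside their chamber.

Our construction controls the signs of all relevant minors along $\varphi(K)$, but not on the rest of the chamber, which may carry additional topology. We expect that this can be avoided.

\begin{conjecture}
Every connected finite simplicial complex is homotopy equivalent to a component of a maximal chamber of $(3\times n)$-games, for some $n$.
\end{conjecture}

\end{document}
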